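# Exact Step-Size Thresholds for Inertial Proximal Extragradient Algorithms on Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal extragradient algorithm takes a predictor step $s$ and a corrector step $\eta$. Existing guarantees require $\eta<2/L$, whereas reported Lasso experiments use $\eta>6/L$. We ask how long the corrector can be when the smooth term is quadratic and the regularizer is an arbitrary convex function. Without inertia, the regularizer imposes no restriction: for $1/2\le Ls<1$, the method converges on all such problems if and only if $\eta<8s$. For the doubly inertial and overlapped inertial algorithms, we find the exact threshold on explicit parameter regions and prove a last-iterate rate $o(1/k)$ up to it. Two further results mark the limits of this phenomenon. For general smooth convex terms, the exact threshold without inertia is $2/L+2s$. With inertia and a long predictor, a polyhedral regularizer can make a method cycle although it converges on every unregularized quadratic.

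**Keywords.** Extragradient method, Composite optimization, Inertia, Long steps, Lasso, Last-iterate convergence.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\{F(x):=f(x)+g(x)\},\tag{1.1}$$

where $f$ is convex with an $L$-Lipschitz gradient, $g$ is closed, proper and convex, and a minimizer exists. Our main case is that of quadratic $f$. It includes the Lasso and least squares with any convex penalty or constraint.

Nguyen et al. [10] adapted Korpelevich's method [7] to (1.1). Their extended extragradient method (EEG) is

$$y_k=\mathbf{prox}_{sg}(x_k-s\nabla f(x_k)),\qquad x_{k+1}=\mathbf{prox}_{\eta g}(x_k-\eta\nabla f(y_k)).\tag{1.2}$$

They proved an $O(1/k)$ rate for $s\le\eta\le 1/L-s$, and sufficient descent for $s\le\eta\le(1-Ls)(2-L^2s^2)/L$. Yu, Wang, Wang and He [12] introduced a doubly inertial variant (DEGA) and an overlapped inertial variant (OEGA). Their analysis assumes $s\le\eta\le(1-L^2s^2)/(2L)$ and leaves the convergence rate open.

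The Lasso experiments in [12], however, use $L\eta=6.25$, $6.2$ and $8.1$ for EEG, DEGA and OEGA. These values are over twelve times the largest step covered by the analysis there. So what really limits the corrector, and does the regularizer affect that limit?

For quadratic $f$ and $g=0$, an eigenvalue computation settles the matter. For example, EEG with $(s,\eta)=(1/L,8/L)$ is the classical two-stage Chebyshev scheme [6]. Eftekhari et al. [4] used Chebyshev schemes in optimization, with guarantees for strongly convex quadratics and small smooth perturbations of them. These arguments do not cover two nonlinear proximal steps of different lengths. Long proximal gradient steps are possible with nonconstant schedules [3], but we know of no published guarantee for (1.2), DEGA or OEGA with general $g$ and constant $\eta>2/L$.

Our main result, Theorem 3.4, shows that on explicit parameter regions the scalar quadratic threshold remains exact for *every* convex regularizer. For DEGA with inertial parameters $\alpha,\beta$ and $2(1+2\beta)Ls\ge1+2\alpha$, this threshold is

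$$\eta^*=\frac{8s(1+\alpha)(1+2\beta)}{(1+2\alpha)^2}.$$

For EEG the characterization is complete, and it allows steps arbitrarily close to $8/L$. We also obtain last-iterate rates throughout these regions. The three values used in [12] all lie within $1.3\%$ of the corresponding $\eta^*$. Theorem 4.1 gives the exact region of EEG for general $f$, and Theorem 4.2 shows that inertia makes some restriction necessary.

Our proofs combine subgradient inequalities at different iterates, in the tradition of Zames–Falb multipliers [14] and their use in optimization [8, 11]. See [1] for a sharp step-size result of a similar kind for the Chambolle–Pock method. The use of a moving comparison point is borrowed from Zamani and Glineur [13]. Our counterexample is inspired by the rotating cycles of Goujaud, Taylor and Dieuleveut [5].

Section 2 collects preliminaries. Section 3 treats quadratic $f$, and Section 4 examines the limits of that result. Section 5 returns to the reported experiments, and Section 6 concludes.

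## 2. Preliminaries

Let $\mathcal C_L$ be the class of all problems (1.1), in all dimensions. Let $\mathcal Q_L$ be the subclass where $f$ is quadratic. Its Hessian $A$ then has eigenvalues in $[0,L]$, and we write $\|x\|_A^2=\langle x,Ax\rangle$. A method *converges on a class* if its iterates converge to a minimizer for every problem in the class and all starting points.

We write $F^*=\min F$. The letters $c,C$ denote positive constants that depend only on $L$ and the parameters of the method, and may change between lines.

**Lemma 2.1** ([9, Theorem 2.1.5]). *For all $u,y$,*

$$f(u)\ge f(y)+\langle\nabla f(y),u-y\rangle+\tfrac1{2L}\|\nabla f(u)-\nabla f(y)\|^2.$$

*Consequently, $L\langle\nabla f(u)-\nabla f(y),u-y\rangle\ge\|\nabla f(u)-\nabla f(y)\|^2$.*

**Lemma 2.2** ([10]). *If $z=\mathbf{prox}_{\eta g}(w-\eta\nabla f(y))$, then for all $u\in\operatorname{dom}g$,*

$$F(z)-F(u)\le\tfrac1\eta\langle w-z,z-u\rangle+\tfrac L2\|z-y\|^2.$$

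**Lemma 2.3.** *Consider real sequences indexed by $k\ge2$.*

(i) *If $t_k,r_k\ge0$, $0<\varepsilon<1$ and $t_{k+1}\le(1-\varepsilon)t_k+\varepsilon r_k$, then $\sum t_k\le t_2/\varepsilon+\sum r_k$.*

(ii) *If $E_k$ is nonincreasing and $\sum|E_k|\le B$, then $0\le E_k\le B/(k-1)$ and $kE_k\to0$.*

*Proof.* For (i), sum the recursion. In (ii), $E_k\to0$, so $E_k\ge0$. Now use $(k-j+1)E_k\le\sum_{i=j}^kE_i$ with $j=2$ and $j=\lceil k/2\rceil$. □

## 3. Regularized Least Squares

### 3.1. Algorithmic framework

Fix $s,\eta>0$, $0\le\alpha<1$ and $\beta_1,\beta_2\ge0$. Starting from $x_{-1},x_0,x_1$, compute for $k\ge1$

$$\begin{aligned}
w_k&=x_k+\alpha(x_k-x_{k-1}),\\
v_k&=x_k+\beta_1(x_k-x_{k-1})-\beta_2(x_{k-1}-x_{k-2}),\\
y_k&=\mathbf{prox}_{sg}(w_k-s\nabla f(v_k)),\\
x_{k+1}&=\mathbf{prox}_{\eta g}(w_k-\eta\nabla f(y_k)).
\end{aligned}\tag{3.1}$$

With constant inertial parameters, DEGA is the case $(\beta_1,\beta_2)=(\beta,0)$. OEGA is the case $(\beta_1,\beta_2)=(\alpha+\beta+\alpha\beta,\alpha\beta)$; see [12, Remark 4.1]. EEG is the case $\alpha=\beta_1=\beta_2=0$.

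Put $\sigma=Ls$, $a=1+2\alpha$ and $b=1+2\beta_1+2\beta_2$. Define

$$\eta^*:=\frac{2(1+\alpha)}{\max_{0\le\lambda\le L}\lambda(a-bs\lambda)}
=\begin{cases}\dfrac{2(1+\alpha)}{L(a-b\sigma)},&2b\sigma\le a,\\[2ex] \dfrac{8s(1+\alpha)b}{a^2},&2b\sigma\ge a.\end{cases}\tag{3.2}$$

**Lemma 3.1.** *If (3.1) converges on $\mathcal Q_L$, then $\sigma<1$ and $\eta<\eta^*$.*

*Proof.* Take $f(x)=\lambda x^2/2$ and $g=0$ on $\mathbb R$. If $\sigma\ge1$, then $x_k\equiv1$ is an orbit for $\lambda=1/s$. If $\eta\ge\eta^*$, choose $\lambda\in(0,L]$ with $\eta\lambda(a-bs\lambda)=2(1+\alpha)$. Then $x_k=(-1)^k$ is an orbit, with $w_k=ax_k$ and $v_k=bx_k$. □

### 3.2. Convergence analysis

Set

$$K=\max\{b,\ a/\sigma-b\}\ge1,\qquad \kappa=K(1-\alpha)-2\alpha,\qquad\theta=\frac{8s}{\eta},\qquad\theta^*=\frac{8s}{\eta^*}.$$

For $\nu\in[0,\sigma]$, let $H=1+\nu(K-1)$, $J=2\alpha-2\nu\beta_1$ and $I=2\nu\beta_2$, and define

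$$\begin{aligned}
\varphi(\nu)&=(H+J-I)^2=(a+\nu(K-b))^2,\\
\psi(\nu)&=(H-J-I)^2+16I(H+\nu)-8\nu J-4\nu(1-\nu).
\end{aligned}$$

The function $\varphi$ is nondecreasing, and $\psi$ is a convex quadratic. In both cases of (3.2),

$$\varphi(\sigma)=\theta^*K(1+\alpha).\tag{3.3}$$

We work under either of the following assumptions. The first does not involve $\eta$.

**Assumption 1.** *$\sigma<1$, $\kappa>0$ and $\max\{\psi(0),\psi(\sigma)\}\le\theta^*\kappa$.*

**Assumption 2.** *$\beta_1=\alpha\in[1/2,1)$, $\beta_2=0$, $\sigma\le1/3$ and $\eta\ge s$.*

The next lemma gives a simple family satisfying Assumption 1. Section 5 gives examples with unequal and with overlapped inertia.

**Lemma 3.2.** *Assumption 1 holds if $\beta_1=\alpha<1/2$, $\beta_2=0$ and $\sigma<(1+\alpha)/(1+2\alpha)$.*

*Proof.* Here $K\ge b=a$ and $\varphi(\sigma)\ge a^2$. By (3.3),

$$\theta^*\kappa=\frac{\varphi(\sigma)}{1+\alpha}\Big(1-\alpha-\frac{2\alpha}K\Big)\ge a(1-2\alpha)\ge(1-2\alpha)^2=\psi(0)>0.$$

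Since $\varphi-\psi=4J(H+2\nu)+4\nu(1-\nu)$, the remaining condition $\psi(\sigma)\le\theta^*\kappa$ reads

$$\varphi(\sigma)\frac{\alpha(K+1)}{2(1+\alpha)K}\le(1-\sigma)\big[2\alpha+\sigma+2\alpha\sigma(K+1)\big].$$

If $\sigma\ge1/2$, then $K=a$, and this becomes $\alpha a\le(1-\sigma)(2\alpha+\sigma a^2)$. Because $a\le2$, that inequality holds at $\sigma=0$ and at $\sigma=(1+\alpha)/a$. By concavity it holds in between.

If $\sigma<1/2$, put $t=\sigma(K+1)=1+2\alpha(1-\sigma)\le2$. The left side equals $2\alpha(1-\sigma)at/(1+\alpha)$, and the right side is at least $2\alpha(1-\sigma)(1+t)$. The claim follows from $\alpha t\le1+\alpha$. □

For a problem in $\mathcal Q_L$ and $u\in\operatorname{dom}g$, define the convex function

$$G_u(x)=g(x)-g(u)+\langle\nabla f(u),x-u\rangle=F(x)-F(u)-\tfrac12\|x-u\|_A^2.$$

It is nonnegative when $u$ is a minimizer. Also put

$$e_k=\tfrac12(x_{k+1}-x_k),\qquad\Delta_k=\|e_k\|^2+\|e_{k-1}\|^2+\|e_{k-2}\|^2+\|y_k-x_k\|^2.$$

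The following inequality is the core of the paper. It holds for every comparison point $u$, which will be essential for the rate.

**Lemma 3.3.** *Suppose that $\eta<\eta^*$ and that Assumption 1 or 2 holds. There are a constant $N>0$ and quadratic forms $Q_\lambda$ on $\mathbb R^3$, depending only on $L$ and the parameters, with the following properties.*

(i) *The coefficients of $Q_\lambda$ are polynomials in $\lambda$, and $Q_0(x,0,0)=\mu x^2$ with $\mu=(1-\alpha)/(2\eta)$.*

(ii) *For a problem in $\mathcal Q_L$, let $Q$ be the sum of the forms $Q_{\lambda_i}$ over the coordinates in an orthonormal eigenbasis of $A$. Set*

$$V_k(u)=N\big(G_u(x_k)+F(u)-F^*\big)+Q(x_k-u,e_{k-1},e_{k-2}).$$

*Then, for all $k\ge2$ and $u\in\operatorname{dom}g$,*

$$V_k(u)-V_{k+1}(u)\ge G_u(y_k)+c\big(\Delta_k+\|x_k-u\|_A^2\big).\tag{3.4}$$

(iii) *$Q_\lambda$ is positive definite, uniformly in $\lambda\in[0,L]$.*

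*Proof.* **Step 1: subgradient inequalities.** Translate so that $u=0$, and write $G=G_u$. The optimality conditions in (3.1) are

$$p:=\frac{w_k-y_k}s-Av_k\in\partial G(y_k),\qquad q:=\frac{w_k-x_{k+1}}\eta-Ay_k\in\partial G(x_{k+1}).$$

Write $e,e',e''$ for $e_k,e_{k-1},e_{k-2}$. Let $m=(x_k+x_{k+1})/2$ and $r=y_k-m$. Convexity and $G(0)=0$ give

$$\begin{aligned}
\langle q,x_{k+1}\rangle&\ge G(x_{k+1}),\\
\langle q,2e\rangle&\ge G(x_{k+1})-G(x_k),\\
\langle p,r\rangle&\ge G(y_k)-\tfrac12\big(G(x_k)+G(x_{k+1})\big).
\end{aligned}$$

Adding these with weights $1,(K-1)/2,1$ yields

$$S:=\langle q,m+Ke\rangle+\langle p,r\rangle\ge G(y_k)+\tfrac K2\big(G(x_{k+1})-G(x_k)\big).\tag{3.5}$$

**Step 2: a scalar identity.** The expression $S$ splits over the eigenbasis of $A$, even though $g$ need not. Fix a coordinate with eigenvalue $\lambda$, and put $\nu=s\lambda$. Substituting

$$w_k=m-e+2\alpha e',\qquad v_k=m-e+2\beta_1e'-2\beta_2e'',$$

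we find that its contribution, still denoted by $S$, satisfies

$$4sS=\theta(\alpha e'-e)(m+Ke)-4\nu m(m+Ke)+z^2-(2r-z)^2,\tag{3.6}$$

where $z=-He+Je'+Ie''-2\nu m$.

Write $\simeq$ for equality up to a telescoping term $\Lambda(x_k,e_{k-1},e_{k-2})-\Lambda(x_{k+1},e_k,e_{k-1})$, with $\Lambda$ a quadratic form. Let $m'=m-e-e'$ and $m''=m'-e'-e''$ be the two preceding midpoints. Introduce the squares

$$P=\tfrac14(e-e')^2,\quad T=\tfrac14(e+e')^2,\quad M=\tfrac14(m+m')^2,\quad W=\tfrac1{16}(e+2e'+e'')^2.$$

Since $me=(x_{k+1}^2-x_k^2)/4$, we have $me\simeq m'e'\simeq m''e''\simeq0$. Shifting indices then gives

$$\begin{gathered}
e^2\simeq e'^2\simeq e''^2\simeq P+T,\qquad ee'\simeq e'e''\simeq T-P,\qquad ee''\simeq8W+P-7T,\\
me'\simeq2T,\qquad me''\simeq8W-4T,\qquad m^2\simeq M+T.
\end{gathered}$$

Inserting these relations in (3.6), we obtain

$$\begin{aligned}-4sS\simeq{}&\big[\theta K(1+\alpha)-\varphi(\nu)\big]P+\big[\theta\kappa-\psi(\nu)\big]T\\&+4\nu(1-\nu)M+16I(H+2\nu)W+(2r-z)^2.\end{aligned}\tag{3.7}$$

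Under Assumption 1, both brackets are positive on $[0,\sigma]$. This follows from $\theta>\theta^*$, (3.3), the monotonicity of $\varphi$ and the convexity of $\psi$. In this case set $\widehat S=S$ and $N=K/2$, and go to Step 4.

**Step 3: large inertia.** Under Assumption 2, put

$$\ell=a(1-\sigma)\in[\tfrac43,3),\qquad\gamma=\frac{2\sigma}{(1-\sigma)(1+\ell)}\le\frac37,\qquad\rho=\frac s\eta,\qquad\rho^*=\frac{\sigma\ell}{2(1+\alpha)}.$$

Then $\rho^*<\rho\le1$. By convexity of $G$ and monotonicity of $\partial G$,

$$S':=\langle q,2e\rangle+\gamma\langle p-q,y_k-x_{k+1}\rangle\ge G(x_{k+1})-G(x_k).\tag{3.8}$$

In one coordinate, with $t=y_k-x_{k+1}$ and $D=2(\alpha e'-e)$,

$$sS'=2\rho De-2\nu e(m+e+t)+\gamma(1-\nu-\rho)Dt-\gamma(1-\nu)t^2.$$

Maximizing over $t$ bounds $sS'$, up to telescoping terms, by $\chi(1+\alpha)P+\chi(1-\alpha)T$, where

$$\chi(h)=\frac{\big(\gamma(1-\nu-\rho)h+\nu\big)^2}{\gamma(1-\nu)}-4\rho h-2\nu.$$

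This expression is convex in each of $h,\nu,\rho$ separately. For $h=1+\alpha$, its values at the four corners satisfy:

- At $(\nu,\rho)=(\sigma,\rho^*)$, we have $\gamma(1-\sigma-\rho^*)h=\sigma$, so $\chi=0$.
- At $(0,\rho^*)$, we have $2(1-\rho^*)h\le1+\frac76\ell$, so $\chi\le2\sigma\big(\frac{49}{96}(1+\ell)-\ell\big)<0$.
- At $(0,1)$, we have $\chi=-4h$.
- At $(\sigma,1)$, we have $\chi=\frac\sigma2(1+\ell)(1-\gamma h)^2-4h-2\sigma\le-4h$.

Hence $\chi(1+\alpha)<0$ for $\nu\in[0,\sigma]$ and $\rho\in(\rho^*,1]$. Also $\chi(0)\le\nu\big(\frac{1+\ell}2-2\big)\le0$, so convexity in $h$ gives $\chi(1-\alpha)<0$.

Set $\widehat S=S+N'S'$ and $N=K/2+N'$. For $N'$ large enough, $-4s\widehat S$ is bounded below, up to telescoping terms, by the right side of (3.7) with positive constants in place of the two brackets.

**Step 4: proof of (i) and (ii).** We have

$$P+T=\tfrac12(e^2+e'^2)\simeq\tfrac12e^2+\tfrac14e'^2+\tfrac14e''^2,\qquad M=\big(x_k+\tfrac12(e-e')\big)^2,$$

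and $y_k-x_k=\frac12(2r-z)+\frac12z+e$. Since $1-\nu\ge1-\sigma>0$, collecting the telescoping terms gives

$$\begin{aligned}\widehat S\le{}&Q_\lambda(x_k,e',e'')-Q_\lambda(x_{k+1},e,e')\\&-c\big(e^2+e'^2+e''^2+(y_k-x_k)^2+\lambda x_k^2\big).\end{aligned}\tag{3.9}$$

The coefficients of $Q_\lambda$ are polynomial in $\lambda$, except possibly for one coefficient from Step 3. That coefficient multiplies the telescoping term $e^2-e'^2$ and is continuous in $\lambda$. We replace it by a sufficiently close polynomial and decrease $c$.

At $\lambda=0$, the only terms involving $m$ are $\frac2\eta(\alpha me'-me)$. They contribute $(x_k^2-\alpha x_{k-1}^2)/(2\eta)$ to $Q_0$, which proves (i). Summing (3.9) over the coordinates and using (3.5), together with (3.8) under Assumption 2, proves (ii).

**Step 5: proof of (iii).** Apply (3.9) to the scalar problem $f(x)=\lambda x^2/2$, $g=0$, from an arbitrary state $(x_k,e',e'')$. Here $p=q=0$, so $\widehat S=0$.

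For $\lambda=0$, the state converges to some $(x_\infty,0,0)$. Therefore

$$Q_0(x_k,e',e'')\ge c(e'^2+e''^2)+\mu x_\infty^2.$$

If $e'=e''=0$, then $x_\infty=x_k$. Thus $Q_0$ is positive definite.

Suppose that positive definiteness first fails at some $\lambda\in(0,L]$. By continuity $Q_\lambda$ is positive semidefinite. Then (3.9) gives $Q_\lambda(x_k,e',e'')\ge c(e'^2+e''^2+\lambda x_k^2)$, a contradiction. Uniformity follows by compactness. □

We can now prove the main result. For a minimizer $x^*$, write $R^2=\sum_{i=-1}^1\|x_i-x^*\|^2$.

**Theorem 3.4.** *Suppose that Assumption 1 or 2 holds. Then (3.1) converges on $\mathcal Q_L$ if and only if $\eta<\eta^*$. In that case*

$$F(x_k)-F^*\le\frac{CR^2}{k}\quad(k\ge2),\qquad F(x_k)-F^*=o(1/k).\tag{3.10}$$

*Proof.* Necessity is Lemma 3.1. Assume $\eta<\eta^*$.

**Convergence.** Nonexpansiveness of the proximal maps and Lemma 2.2 give $\|x_2-x^*\|^2+F(x_2)-F^*\le CR^2$. Hence $V_2(x^*)\le CR^2$.

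Since $G_{x^*}\ge0$, Lemma 3.3 shows that $V_k(x^*)$ is nonincreasing and at least $c\|x_k-x^*\|^2$. For $u=x^*$, the right side of (3.4) dominates a multiple of $\Delta_k+F(y_k)-F^*$. Lemma 2.2 with $u=y_k$ gives $F(x_{k+1})\le F(y_k)+C\Delta_k$. Therefore

$$\sum_{k\ge2}\big(\Delta_k+F(y_k)-F^*+F(x_k)-F^*\big)\le CR^2.\tag{3.11}$$

The bounded sequence $(x_k)$ has a cluster point $\bar x$, which is a minimizer by lower semicontinuity. Along the corresponding subsequence, $V_k(\bar x)\to0$. By monotonicity the whole sequence $V_k(\bar x)$ tends to zero, so $x_k\to\bar x$.

**Rate.** For $\varepsilon\in(0,1)$ to be chosen, define

$$u_2=x_2,\qquad u_{k+1}=(1-\varepsilon)u_k+\varepsilon y_k,\qquad E_k=V_k(u_k)+\frac{F(u_k)-F^*}\varepsilon.$$

Write $X=x_{k+1}-u_k$, $Y=y_k-u_k$ and $Z=x_k-u_k$. These vectors differ by at most $C\sqrt{\Delta_k}$. Convexity of $G_{u_k}$ gives

$$\frac{F(u_{k+1})-F(u_k)}\varepsilon\le G_{u_k}(y_k)+\frac\varepsilon2\|Y\|_A^2.\tag{3.12}$$

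By Lemma 3.3(i), the part of $V_{k+1}(u)$ that depends on $x=x_{k+1}-u$ has the form $\mu\|x\|^2+\langle x,Bx\rangle+\langle x,l\rangle$. Here $|\langle x,Bx'\rangle|\le C\|x\|_A\|x'\|_A$ and $\|l\|\le C\sqrt{\Delta_k}$. Moreover, convexity of the squared norm gives

$$\|X-\varepsilon Y\|^2-\|X\|^2\le\varepsilon\big(\|X-Y\|^2-\|X\|^2\big).$$

By Young's inequality, with $C$ independent of $\varepsilon$,

$$V_{k+1}(u_{k+1})-V_{k+1}(u_k)\le-\tfrac{\mu\varepsilon}4\|Z\|^2+C\varepsilon\big(\Delta_k+\|Z\|_A^2\big).\tag{3.13}$$

Combine (3.4) at $u=u_k$ with (3.12) and (3.13). Fixing $\varepsilon$ small enough, in terms of $L$ and the parameters only, yields

$$E_k-E_{k+1}\ge c\big(\Delta_k+\|x_k-u_k\|^2\big).\tag{3.14}$$

Convexity also gives

$$F(u_{k+1})\le(1-\varepsilon)F(u_k)+\varepsilon F(y_k),\qquad\|x_{k+1}-u_{k+1}\|^2\le(1-\varepsilon)\|x_k-u_k\|^2+C\Delta_k.$$

Thus Lemma 2.3(i) and (3.11) imply $\sum|E_k|\le CR^2$. By Lemma 2.3(ii), $0\le E_k\le CR^2/k$ and $kE_k\to0$. Finally, the definition of $E_k$ and (3.14) give

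$$N(F(x_k)-F^*)\le E_k+C\big(\Delta_k+\|x_k-u_k\|^2\big)\le CE_k.$$

This proves (3.10). □

Taking $\alpha=0$ in Lemma 3.2 and using Lemma 3.1 gives the complete answer without inertia.

**Corollary 3.5.** *EEG converges on $\mathcal Q_L$ if and only if*

$$Ls\le\tfrac12\ \text{ and }\ \eta<\frac2{L(1-Ls)},\qquad\text{or}\qquad\tfrac12\le Ls<1\ \text{ and }\ \eta<8s.$$

*The rates (3.10) hold throughout this region.*

## 4. Limits of the Quadratic Threshold

### 4.1. General smooth terms

Corollary 3.5 allows any convex $g$. Allowing any smooth convex $f$ as well halves the supremum of admissible correctors, from $8/L$ to $4/L$.

**Theorem 4.1.** *EEG converges on $\mathcal C_L$ if and only if $Ls<1$ and $\eta<2/L+2s$. The rates (3.10) hold throughout this region.*

*Proof.* Rescale so that $L=1$. The condition $s<1$ is necessary by Lemma 3.1. If $\eta\ge2+2s$, take $g=0$ and the Huber function with $f'(x)=\max\{-1,\min\{x,1\}\}$. Then the points $\pm\eta/2$ form a cycle.

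For sufficiency, note that moving an affine function from $f$ to $g$ does not change (1.2). We may therefore assume that $f,g\ge0$ and that both vanish at every minimizer. Define

$$\phi(u,\xi)=\sup_y\Big\{f(y)+\langle\nabla f(y),u-y\rangle+\tfrac12\|\nabla f(y)-\xi\|^2\Big\}.$$

The function $\phi(u,\xi)-\frac12\|\xi\|^2$ is convex, as a supremum of affine functions. It is nonnegative, as the choice $y=x^*$ shows. Lemma 2.1 gives $\phi(u,\nabla f(u))=f(u)$.

Fix $k\ge2$ and $(u,\xi)$ with $g(u)+\phi(u,\xi)<\infty$. Put

$$\tau=\frac1{1+s},\quad d=x_k-x_{k+1},\quad r=x_k-y_k,\quad\zeta=\nabla f(y_k)-\xi,\quad\delta=\nabla f(x_k)-\nabla f(y_k).$$

The two optimality conditions, the definition of $\phi$, and Lemma 2.1 give

$$\begin{aligned}
g(u)&\ge g(x_{k+1})+\langle d/\eta-\nabla f(y_k),u-x_{k+1}\rangle,\\
\tau g(x_k)+(1-\tau)g(x_{k+1})&\ge g(y_k)+\langle r/s-\nabla f(x_k),r-s\tau d\rangle,\\
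\phi(u,\xi)&\ge f(y_k)+\langle\nabla f(y_k),u-y_k\rangle+\tfrac12\|\zeta\|^2,\\
0&\ge\|\delta\|^2-\langle\delta,r\rangle.
\end{aligned}$$

Set

$$U_k(u,\xi)=\tfrac1{2\eta}\|x_k-u\|^2+\tau\big(g(x_k)+\phi(u,\xi)+\langle\xi,x_k-u\rangle\big).$$

The sum of the four inequalities is

$$U_k(u,\xi)-U_{k+1}(u,\xi)\ge F(y_k)-g(u)-\phi(u,\xi)-\tfrac12\|\zeta\|^2+\Xi,\tag{4.1}$$

where, with $\omega=r-s\tau d/2$,

$$\Xi=\Big\|\zeta-\frac\tau2d\Big\|^2+\|\delta-\omega\|^2+\Big(\frac1s-1\Big)\|\omega\|^2+\Big(\frac1{2\eta}-\frac\tau4\Big)\|d\|^2.$$

The last two coefficients are positive exactly in the stated region. Hence $\Xi\ge c(\|\zeta\|^2+\|d\|^2+\|r\|^2)$.

First take $(u,\xi)=(x^*,0)$, so that $F(y_k)\ge\frac12\|\zeta\|^2$. Summing (4.1) and using Lemma 2.2 bounds the sums of $\|d\|^2$, $\|r\|^2$, $F(y_k)$ and $F(x_k)$ by $CR^2$. Also, $\frac1{2\eta}\|x_k-x^*\|^2+\tau g(x_k)$ is nonincreasing for every minimizer $x^*$. Convergence follows by the cluster-point argument of Theorem 3.4.

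For the rate, start from $(u_2,\xi_2)=(x_2,\nabla f(x_2))$ and set

$$(u_{k+1},\xi_{k+1})=(1-\varepsilon)(u_k,\xi_k)+\varepsilon(y_k,\nabla f(y_k)).$$

Let $\phi_k=\phi(u_k,\xi_k)$, $\Phi_k=g(u_k)+\phi_k$ and $E_k=U_k(u_k,\xi_k)+\Phi_k/\varepsilon$. Taking $\xi=\xi_k$ in the definition of $\zeta$, convexity gives

$$\frac{\Phi_{k+1}-\Phi_k}\varepsilon\le F(y_k)-\Phi_k-\frac{1-\varepsilon}2\|\zeta\|^2\tag{4.2}$$

and $\phi_{k+1}-\phi_k\le\varepsilon(f(y_k)-\phi_k)\le\varepsilon\langle\nabla f(y_k),y_k-u_k\rangle$. With $X,Y,Z$ as in Theorem 3.4, it follows that

$$\begin{aligned}U_{k+1}(u_{k+1},\xi_{k+1})-U_{k+1}(u_k,\xi_k)&\le\tfrac\varepsilon{2\eta}\big(\|X-Y\|^2-\|X\|^2\big)+\tau\varepsilon\langle\zeta,X+(1-\varepsilon)Y\rangle\\&\le-c\varepsilon\|Z\|^2+C\varepsilon\,\Xi.\end{aligned}$$

Together with (4.1) and (4.2), this gives $E_k-E_{k+1}\ge c\|x_k-u_k\|^2$ for a fixed small $\varepsilon$.

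Lemma 2.3(i) bounds the sums of $\Phi_k$ and $\|x_k-u_k\|^2$ by $CR^2$. Since $\|\xi_k\|^2\le2\Phi_k$, we get $\sum|E_k|\le CR^2$, so Lemma 2.3(ii) applies. Finally, taking $y=x_k$ in the definition of $\phi$ shows that

$$\phi_k+\langle\xi_k,x_k-u_k\rangle\ge f(x_k)-\tfrac12\|x_k-u_k\|^2.$$

Thus $\tau F(x_k)\le E_k+\frac\tau2\|x_k-u_k\|^2\le CE_k$, which proves (3.10). □

### 4.2. A destabilizing regularizer

In view of Corollary 3.5, one might expect Theorem 3.4 to hold for every $\sigma<1$ whenever the unregularized iteration converges. With inertia, this is false.

**Theorem 4.2.** *There are parameters with $0<\alpha=\beta<1/2$, $Ls<1$ and $s<\eta<\eta^*$ for which DEGA converges on every problem in $\mathcal Q_L$ with $g=0$, but has an orbit of period four on a problem in $\mathcal Q_L$ with $n=4$ and polyhedral $g$.*

*Proof.* Let $g=0$, and take any parameters satisfying the stated inequalities. In an eigendirection with $\lambda>0$, the characteristic polynomial is $z^2-(1+\alpha)tz+\alpha t$, where $t=1-\eta\lambda(1-s\lambda)\in(-1/a,1)$. This polynomial is positive at $\pm1$, and $|\alpha t|<1$, so its roots lie in the open unit disk. For $\lambda=0$, the increments decay geometrically. Hence the method converges.

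For the cycle, let $L=1$. Identify $\mathbb R^4$ with $\mathbb C^2$, with inner product $\operatorname{Re}[u,v]$, where $[u,v]=u^{(1)}\overline{v^{(1)}}+u^{(2)}\overline{v^{(2)}}$. Let $f(x)=\frac12|x^{(2)}|^2$, so that $A=\operatorname{diag}(0,1)$. Define

$$\hat x=(24,24),\qquad\hat y=(11-18i,\,-10-7i),\qquad\hat w=(\alpha-(1+\alpha)i)\hat x,$$

$$p=\frac{\hat w-\hat y}s-A\hat w,\qquad q=\frac{\hat w-\hat x}\eta-A\hat y,$$

$$g(x)=\max_{0\le j\le3}\max\big\{\operatorname{Re}[i^jq,x],\ \operatorname{Re}[i^jp,x]-125\big\}.$$

Then $g(ix)=g(x)$ and $F\ge0=F(0)$.

At $(\alpha,s,\eta)=(\frac12,1,6)$ we have $p=(1-18i,\,10+7i)$ and $q=(-2-6i,\,8+i)$. Hence

$$[q,\hat x]=144-120i,\quad[p,\hat x]=264-264i,\quad[p,\hat y]=186-180i,\quad[q,\hat y]=-1-56i.$$

At $\hat x$, the affine piece with gradient $q$ equals $144$, and all others are at most $139$. At $\hat y$, the piece with gradient $p$ equals $61$, and all others are at most $56$.

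These strict inequalities persist for nearby $(\alpha,s,\eta)$, with $p,q,g$ defined by the same formulas. For such parameters, $i^kq\in\partial g(i^k\hat x)$ and $i^kp\in\partial g(i^k\hat y)$. These are the optimality conditions for the orbit

$$w_k=v_k=i^k\hat w,\qquad y_k=i^k\hat y,\qquad x_{k+1}=i^k\hat x.$$

Finally, $\eta^*$ is continuous and equals $6$ at $(\alpha,s)=(\frac12,1)$. We can therefore choose nearby parameters with $\alpha<\frac12$, $s<1$ and $s<\eta<\eta^*$. □

## 5. Comparison with the Reported Experiments

The Lasso problems in [12, Section 5.2] are normalized so that $L=1$. The table compares the parameters used there with (3.2).

| Method | $(\alpha,\beta)$ | $s$ | $\eta$ in [12] | $\eta^*$ |
|---|---|---|---|---|
| EEG | $(0,0)$ | 0.78 | 6.25 | 6.24 |
| DEGA | $(0.46,0.475)$ | 1.00 | 6.20 | 6.18 |
| OEGA | $(0.41,0.13)$ | 1.05 | 8.10 | 8.20 |

The agreement suggests that the tuning was limited by the period-two instability of Lemma 3.1. That lemma also shows that none of the three settings converges on all of $\mathcal Q_L$: the first two slightly exceed $\eta^*$, and the last two have $Ls\ge1$.

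Theorem 3.4 provides guaranteed settings with the same inertial parameters, for every convex regularizer.

- For EEG with $s=0.78$, every $\eta<6.24$ is admissible.
- For DEGA with $0.5\le s\le0.74$, we have $\psi(\nu)=0.0064-11.056\nu+15.21\nu^2$ and $\theta^*\kappa>0.17$. Assumption 1 holds, and the exact threshold is $\eta^*\approx6.178s$.
- For OEGA with $s=0.4$, we have $\psi(0)=0.0324$, $\psi(0.4)<0.52$ and $\theta^*\kappa>0.54$. Assumption 1 holds, and the exact threshold is $\eta^*\approx3.12$.

## 6. Conclusions

We determined the full convergence region of the proximal extragradient method for quadratic and for general smooth convex terms. For its two inertial variants, we found exact thresholds on regularized least squares over explicit parameter regions. In all these regions the last iterate converges at the rate $o(1/k)$.

These results concern constant parameters, and they do not improve on the $O(1/k^2)$ complexity of accelerated methods [2]. The exact threshold outside Assumptions 1 and 2 remains open, as does the inertial threshold on $\mathcal C_L$. By Theorem 4.2, the former cannot always be read off from unregularized quadratics.
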